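# Optimal Error for Learning a Single Neuron with Bounded Adversarial Label Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free learning of a single neuron when an adversary may shift the conditional mean of each label by at most $\eta$. For labels in $[0,1]$ and every $\eta>0$, we determine the best excess squared error of an efficient Statistical Query learner. It is the maximum of $c(1-c)$ over all $c\in[0,1]$ within $\eta$ of a finite limit of the activation. The algorithm attains this value even if the adversary is unrestricted on examples of bounded pre-activation. For the standard activations, the lower bound extends to all efficient learners under subexponential hardness of Learning with Errors.

The formula separates activations that are equally hard in the agnostic model. For ReLUs and sigmoids the optimal error tends to zero with $\eta$. GELU, Swish and Mish neurons are efficiently learnable at $\eta=0$, but an arbitrarily small bias can make it intractable to beat a constant predictor.

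## 1 INTRODUCTION

### 1.1 Background

A neuron with activation $f:\mathbb R\to\mathbb R$ is a function $f_{\mathbf w}(\mathbf x)=f(\langle\mathbf w,\mathbf x\rangle)$. Given samples from a distribution $D$ on $[-1,1]^n\times[0,1]$, a learner seeks a hypothesis $h$, not necessarily a neuron, with small loss $\mathcal L(h)=\mathbf E[(h(\mathbf x)-y)^2]$. Nothing is assumed about the marginal on $\mathbf x$. We write $g(\mathbf x)=\mathbf E[y\mid\mathbf x]$.

If $g=f_{\mathbf w}$ and $f$ is monotone and Lipschitz, the problem is solvable in polynomial time (Kakade et al., 2011). If $g$ is arbitrary, it is intractable. Building on Daniely (2016), Diakonikolas, Kane, Manurangsi and Ren (2022a) gave strong evidence of this for every *convergent* activation, meaning a nonconstant one with a finite limit at $+\infty$ or $-\infty$. In their instances some neuron has arbitrarily small loss, yet no efficient learner beats a constant.

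Their adversary alters few labels, but alters them by as much as the whole label range. In many settings the model error is instead small at every input. This is, for example, the usual notion of misspecification in reinforcement learning (Du et al., 2020). The following definition includes that case and stronger adversaries.

**Definition 1.1** (Bounded Bias)**.** The distribution $D$ is *$(\eta,R)$-consistent* with $\mathbf w$ if, almost surely,
$$|g(\mathbf x)-f_{\mathbf w}(\mathbf x)|\le\eta\quad\text{whenever}\quad|\langle\mathbf w,\mathbf x\rangle|\ge R .$$
A learner, given $B\ge1$, has *excess error* $\alpha$ if the following holds. Whenever $D$ is $(\eta,R)$-consistent with $\mathbf w$ and $\|\mathbf w\|_1\le B$, it outputs with probability at least $2/3$ a hypothesis with $\mathcal L(h)\le\mathcal L(f_{\mathbf w})+\alpha$. It is *efficient* if it runs, and $h$ can be evaluated, in time $\mathrm{poly}(n,B)$.

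For $R=0$ the bias is at most $\eta$ everywhere. For $R>0$ the labels of examples with $|\langle\mathbf w,\mathbf x\rangle|<R$ are fully adversarial. This raises the following question:

*How large must the adversary's bias be to make a neuron hard to learn, and does the answer depend on the activation?*

We determine the optimal error at every positive bias. It depends on the activation only through the position of its limits.

### 1.2 Our Results

**Definition 1.2** (Normalized Activation)**.** An activation $f$ is *normalized* if it is continuous, it has limits in $[-\infty,\infty]$ at both ends, and the closure of its range contains $[0,1]$. For such $f$ let
$$\Psi_f(\eta)=\max\{c(1-c):\ c\in[0,1],\ |c-\ell|\le\eta\text{ for some finite limit }\ell\text{ of }f\},$$
with $\Psi_f(\eta)=0$ if there is no such $c$.

Labels in another interval $[a,b]$ inside the closure of the range are handled by passing to $(f-a)/(b-a)$.

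**Efficient Algorithm.** Our first result is an error guarantee that does not depend on the size of the weights.

**Theorem 1.3** (Upper Bound)**.** *Let $f$ be normalized, and fix $\eta,\epsilon>0$ and $R\ge0$. There is an efficient Statistical Query (SQ) learner with excess error $\Psi_f(\eta)+\epsilon$.*

The exponent of the running time may depend on $f,\eta,R$ and $\epsilon$.

**SQ Lower Bounds.** This error is optimal already against the weakest adversary, $R=0$. See Theorem 4.1 for the formal statement.

**Theorem 1.4** (SQ Lower Bound, Informal version)**.** *Let $f$ be normalized, $\eta>0$ and $0\le\alpha<\Psi_f(\eta)$. No SQ learner with polynomially many queries of inverse-polynomial tolerance has excess error $\alpha$. This holds for $R=0$, Boolean examples and binary labels, even when the neuron has arbitrarily small loss.*

**Computational Hardness.** Say that $f$ has a *monotone branch* if it is monotone on an interval whose image contains $(0,1)$.

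**Theorem 1.5.** *Let $f$ be normalized with a monotone branch, $\eta>0$ and $0\le\alpha<\Psi_f(\eta)$. Under Assumption 5.1 on Learning with Errors (LWE), no efficient learner has excess error $\alpha$, even for $R=0$.*

All three theorems apply to the activations below. In the second row the labels lie in $[-0.16,0.16]$ before normalization.

| Activation | Finite limits after normalization | Optimal excess error for $0<\eta\le1/2$ |
|---|---|---|
| ReLU, softplus, sigmoid | $0$ (and $1$ for the sigmoid) | $\eta(1-\eta)$ |
| GELU, Swish, Mish | $1/2$ | $1/4$ |

The constant predictor $1/2$ always has loss at most $1/4$. So in the second row no nontrivial guarantee is possible, however small $\eta$ is. Yet at $\eta=R=0$ these three activations are learnable to any accuracy (Proposition 3.5). Their optimal error jumps at zero because their limit lies in the interior of their range.

**Relation to Prior Work.** Agnostic guarantees for general monotone Lipschitz activations degrade with the weight norm (Gollakota et al., 2023). Approximating the activation uniformly by a polynomial (Goel et al., 2017) takes time exponential in that norm. Chen et al. (2020) study misspecified monotone links under the classification loss. Our algorithm is multicalibration (Hébert-Johnson et al., 2018), whose use for regression follows Kalai (2004) and Globus-Harris et al. (2023). What is new is the analysis that gives $\Psi_f$.

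For the threshold activation and binary labels, $(\eta,0)$-consistency is Massart noise. There the optimal SQ misclassification error is $\eta$ (Diakonikolas et al., 2019; Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022), and the first row of the table is the regression analogue. Diakonikolas et al. (2022c) prove SQ lower bounds for neurons with Massart noise. The error forced by these constructions vanishes with $\eta$, so they do not give the second row.

The closest construction is that of Diakonikolas et al. (2025) for multiclass classification. As in ours, labels in a tail region are distributed like the average label elsewhere. Their classes are separated by tiny shifts of the support, which a Lipschitz neuron can resolve only with correspondingly large weights. In our SQ instances the weights do not grow with the dimension.

## 2 PRELIMINARY

**Notation.** For a polynomial $p$, $\|p\|_1$ is the sum of the absolute values of its coefficients. The Veronese mapping $V_d(\mathbf x)=(1,\mathbf x)^{\otimes d}$ lists the monomials of degree at most $d$. A polynomial $p$ of that degree equals $\langle\mathbf w,V_d(\mathbf x)\rangle$ for some $\mathbf w$ with $\|\mathbf w\|_1=\|p\|_1$. Clipping a hypothesis to $[0,1]$ never increases its loss, so in lower bounds we assume hypotheses are clipped.

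**Statistical Queries.** An SQ algorithm (Kearns, 1998) submits functions $\phi(\mathbf x,y)\in[-1,1]$. For each it receives a number within a tolerance $\tau$ of $\mathbf E_D[\phi]$.

**Polynomial Approximation.** Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$.

**Fact 2.1** (see Rivlin, 1969, 1990)**.**

(i) *A $\lambda$-Lipschitz function on $[-\Gamma,\Gamma]$ is uniformly within $O(\lambda\Gamma/k)$ of a polynomial of degree at most $k$.*

(ii) *$|\mathrm{Ch}_k(t)|\le1$ for $|t|\le1$, and $|\mathrm{Ch}_k(t)|\ge1+k^2(|t|-1)$ for $|t|\ge1$.*

(iii) *If $\deg p\le k$ and $|p|\le1$ on $[-1,1]$, then $\|p\|_1\le2^{O(k)}$, and $|p(t)|\le|\mathrm{Ch}_k(t)|$ for $|t|\ge1$.*

**Setup for the Lower Bounds.** Let $\eta>0$ and $0\le\alpha<\Psi_f(\eta)$. Then there are a finite limit $\ell$ and a level $c\in(0,1)$ with
$$|c-\ell|<\eta,\qquad c(1-c)>\alpha .$$
Replacing $f(u)$ by $f(-u)$ if necessary, we take $\ell$ to be the limit at $-\infty$. Given a target loss $\zeta>0$, we fix $\nu\in(0,1/3)$ and $R_0>0$ such that
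$$|c-\ell|+3\nu\le\eta,\qquad(1+\eta)(7+\eta)\nu\le\zeta,\qquad|f(u)-\ell|\le\nu\ \text{ for }u\le-R_0.\tag{1}$$

## 3 EFFICIENT ALGORITHM

### 3.1 Certificates and Proof Overview

**Definition 3.1.** Let $\Omega\subseteq\mathbb R\times[0,1]$. A family of univariate polynomials $(T_c)_{c\in[0,1]}$ is an *$\alpha$-certificate* for $\Omega$ if, for all $c\in[0,1]$ and $(u,v)\in\Omega$,
$$(v-c)^2-(v-f(u))^2\le(v-c)\,T_c(u)+\alpha.\tag{2}$$

Here $u$ stands for the pre-activation, $v$ for the conditional mean, and $c$ for our prediction.

**Proof Overview.** The proof of Theorem 1.3 has two steps.

- **Calibration.** We find a hypothesis whose residual, on each of its level sets, is almost uncorrelated with all low-degree polynomials. An $\alpha$-certificate then bounds its excess error by about $\alpha$.
- **Constructing Certificates.** If $c$ is more than $\eta$ away from the limits, the adversary cannot change the sign of $v-c$ when $|u|$ is large. A polynomial may then blow up there, provided it has the right sign. Hence its degree need not depend on $B$. At the remaining levels we pay the label variance $c(1-c)$.

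### 3.2 Step I: Calibration

The first lemma is the standard multicalibration argument.

**Lemma 3.2.** *Given $k\ge1$ and $\tau\in(0,1)$, an SQ algorithm running in time $\mathrm{poly}((n+1)^k,1/\tau)$ outputs a hypothesis $h$ with finitely many values, all in $[0,1]$, such that*
$$\sum_c\max_\chi\big|\mathbf E[(y-c)\,\chi(\mathbf x)\,\mathbf 1\{h(\mathbf x)=c\}]\big|\le\tau,\tag{3}$$
*where $\chi$ ranges over the monomials of degree at most $k$.*

*Proof.* Let $J=\lceil8/\tau^2\rceil$. We maintain $h$ with values in $\{0,1/J,\dots,1\}$, starting from $h=0$. In each round, estimate every expectation in (3) to within $\tau/(4(J+1))$. If the estimated left side is at most $3\tau/4$, stop. Then (3) holds.

Otherwise, define $\rho$ on each set $\{h=c\}$ to be the monomial whose estimate is largest in absolute value, multiplied by the sign of that estimate. Then $|\rho|\le1$ and $\mathbf E[(y-h)\rho]\ge\tau/2$, so
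$$\mathcal L(h+\tau\rho/2)\le\mathcal L(h)-\tau^2/4 .$$
Replace $h$ by $h+\tau\rho/2$, clipped to $[0,1]$ and rounded to the grid. Rounding increases the loss by at most $1/J\le\tau^2/8$. Thus there are at most $8/\tau^2$ updates. The final hypothesis is evaluated by replaying them. □

**Lemma 3.3.** *Suppose that $\|\mathbf w\|_1\le B$ and $(\langle\mathbf w,\mathbf x\rangle,g(\mathbf x))\in\Omega$ almost surely. Suppose also that $\Omega$ has an $\alpha$-certificate with $\deg T_c\le k$ and $\|T_c\|_1\le A$ for all $c$. Then (3) implies $\mathcal L(h)\le\mathcal L(f_{\mathbf w})+\alpha+AB^k\tau$.*

*Proof.* Applying (2) with $c=h(\mathbf x)$ gives
$$\mathcal L(h)-\mathcal L(f_{\mathbf w})=\mathbf E[(g-h)^2-(g-f_{\mathbf w})^2]\le\alpha+\sum_c\mathbf E[(y-c)\,T_c(\langle\mathbf w,\mathbf x\rangle)\,\mathbf 1\{h=c\}].$$
As a polynomial in $\mathbf x$, $T_c(\langle\mathbf w,\mathbf x\rangle)$ has degree at most $k$ and coefficient norm at most $AB^k$. Now use (3). □

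### 3.3 Step II: Constructing Certificates

Let $\Omega_{\eta,R}$ consist of the pairs $(u,v)\in\mathbb R\times[0,1]$ with $|u|<R$ or $|v-f(u)|\le\eta$.

**Lemma 3.4.** *Let $f$ be normalized and $\epsilon>0$. Then $\Omega_{\eta,R}$ has a $(\Psi_f(\eta)+\epsilon)$-certificate whose degrees and coefficient norms are bounded in terms of $f,\eta,R,\epsilon$.*

*Proof.* Increasing $R$ only enlarges $\Omega_{\eta,R}$. So we may assume that $R\ge1$ and that each of the two tails $u\ge R$ and $u\le-R$ is of one of the following kinds:

- The limit is infinite, and no pair of $\Omega_{\eta,R}$ has $u$ in this tail.
- The limit $\ell$ is finite, and $|f-\ell|\le\epsilon$ on this tail. Every pair with $u$ in the tail then has $|v-\ell|\le\eta+\epsilon$.

Fix $c\in[0,1]$.

*Case I: $|c-\ell|\le\eta+\epsilon$ for some finite limit $\ell$.* Moving $c$ toward $\ell$ by at most $\epsilon$, we reach either a point of $[0,1]$ within $\eta$ of $\ell$ or an endpoint of $[0,1]$. Hence $c(1-c)\le\Psi_f(\eta)+\epsilon$. Take the constant $T_c=1-2c$. Then
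$$(v-c)^2-(v-c)T_c=c(1-c)-v(1-v)\le\Psi_f(\eta)+\epsilon,$$
which implies (2).

*Case II: $|c-\ell|>\eta+\epsilon$ for every finite limit $\ell$.* Then $v-c$ has a fixed sign $\sigma_+$ on the pairs with $u\ge R$, and a fixed sign $\sigma_-$ on those with $u\le-R$. For a tail with no pairs, choose the sign arbitrarily.

Take a polynomial $P$ with $|P-f|\le\epsilon/4$ on $[-2R,2R]$. Take $j_0$ large enough that
$$\frac\epsilon2\Big(\frac{|u|}R\Big)^{j_0}\ge2|P(u)|+2(1+\eta)\qquad\text{for all }|u|\ge2R.\tag{4}$$
Neither choice depends on $c$. Pick $j\in\{j_0,j_0+1\}$ with $(-1)^j=\sigma_+\sigma_-$, and set
$$E(u)=\sigma_+\frac\epsilon2\Big(\frac uR\Big)^j,\qquad T_c=2(P-c)+E .$$
On both tails, $E(u)$ has the sign of $v-c$. We claim that every $(u,v)\in\Omega_{\eta,R}$ satisfies
$$(v-c)\big(2(P(u)-f(u))+E(u)\big)\ge-\epsilon.\tag{5}$$

- If $|u|<R$, the second factor is at most $\epsilon$ in absolute value.
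- If $R\le|u|\le2R$, then $(v-c)E(u)\ge0$ and $2|P(u)-f(u)|\le\epsilon/2$.
- If $|u|>2R$, then $|f(u)|\le1+\eta$. By (4), the second factor is zero or has the sign of $E(u)$.

Inequality (5) says that $2(v-c)(f(u)-c)\le(v-c)T_c(u)+\epsilon$. Since
$$(v-c)^2-(v-f(u))^2=2(v-c)(f(u)-c)-(f(u)-c)^2,$$
we obtain (2). □

*Proof of Theorem 1.3.* We may assume $\epsilon<1$. Apply Lemma 3.4 with $\epsilon/2$, and let $k,A\ge1$ bound the degrees and coefficient norms. Run the algorithm of Lemma 3.2 with $\tau=\epsilon/(2AB^k)$, and apply Lemma 3.3. The queries can be answered from polynomially many samples. □

For comparison we record the easy unbiased case. It covers GELU, Swish and Mish, which are Lipschitz and first decrease and then increase.

**Proposition 3.5.** *Let $f$ be $\lambda$-Lipschitz, $\lambda\ge1$, and let every set $\{f\le c\}$ be an interval. For $\eta=R=0$, excess error $\epsilon$ is achievable in time $\mathrm{poly}(n,B,\lambda,1/\epsilon)$.*

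*Proof.* Assume $\epsilon<1$, and let $\Omega$ consist of the pairs $(u,f(u))$ with $|u|\le B$ and $f(u)\in[0,1]$. If $f>c$ on $[-B,B]$, take $T_c=1$. Otherwise write $\{u\in[-B,B]:f(u)\le c\}=[r_1,r_2]$. If $r_1=-B$, decrease it by $1$, and if $r_2=B$, increase it by $1$. Put
$$T_c(u)=(\lambda/\epsilon)^2(u-r_1)(u-r_2).$$
Then $(f(u)-c)T_c(u)\ge0$ on $[-B,B]$. If $|f(u)-c|\ge\epsilon$, then $u$ is at distance at least $\epsilon/\lambda$ from both roots, so $|T_c(u)|\ge1$. Thus $(T_c)$ is an $\epsilon$-certificate of degree at most $2$, with coefficient norm at most $(\lambda/\epsilon)^2(B+2)^2$. Apply Lemmas 3.2 and 3.3 and rescale $\epsilon$. □

## 4 SQ HARDNESS

### 4.1 Formal Theorem and Proof Overview

**Theorem 4.1.** *Let $f$ be normalized with a finite limit $\ell$. Let $c\in(0,1)$, $\eta>|c-\ell|$, $\zeta>0$ and $C\ge1$. There is a constant $W$ such that, for infinitely many $N$, some family of distributions on $\{\pm1\}^N\times\{0,1\}$ has the following properties.*

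(i) *Each member is $(\eta,0)$-consistent with some $\mathbf w$ satisfying $\|\mathbf w\|_1\le W$ and $\mathcal L(f_{\mathbf w})\le\zeta$.*

(ii) *For every SQ algorithm making at most $N^C$ queries of tolerance $N^{-C}$, there are a member and a valid oracle for which, with probability at least $0.9$, its output satisfies $\mathcal L(h)\ge c(1-c)-N^{-C}$.*

Theorem 1.4 follows by choosing $c$ as in Section 2 and $\zeta<c(1-c)-\alpha$.

**Proof Overview.** A parity of $K$ bits agrees with a polynomial of degree $o(K)$ on the middle layers of the cube. Daniely (2016) and Diakonikolas et al. (2022a) keep the parity as the label on the outer layers too, where the neuron is constant. This is where they need a large bias. We need the label on the outer layers to be almost an independent coin, while remaining exactly uncorrelated with all low-degree polynomials.

- **Fading XOR.** We split a parity into $m$ blocks and truncate each block separately. This lets us shrink the parity on the outer layers by a factor exponential in $m$ without creating any low-degree Fourier coefficient.
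- **From Fading XOR to a Neuron.** A polynomial computes the label on the middle layers and saturates the activation elsewhere. Its degree is only linear in $m$.
- **Hiding the Coordinates.** We place the relevant bits among many irrelevant ones and apply the Veronese mapping.

### 4.2 Step I: Fading XOR

Write $\xi\in\{\pm1\}^{mK}$ as $m$ blocks of $K$ bits. Let $S_j$ be the sum of block $j$, and let $Y$ be the product of all the bits. Call $\xi$ *central* if $|S_j|\le t$ for every $j$.

**Lemma 4.2.** *There is a function $\Delta:\{\pm1\}^{mK}\to[-1,1]$ such that*

(i) *$\Delta=Y$ at central points,*

(ii) *$|\Delta|=1/(2^m-1)$ at all other points, and*

(iii) *$\widehat\Delta(I)=0$ whenever $|I|<K$.*

*Proof.* Let $\sigma_j=1$ if $|S_j|\le t$, and $\sigma_j=-1$ otherwise. Define
$$\Delta=\frac{Y}{2^m-1}\Big(\prod_{j=1}^m(1+\sigma_j)-\prod_{j=1}^m\sigma_j\Big)=\frac1{2^m-1}\sum_{J\subsetneq[m]}Y\prod_{j\in J}\sigma_j .$$
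The first expression gives (i) and (ii). In the second, each $J$ omits some block. The corresponding term is the parity of that block times a function of the other blocks. So every set in its Fourier support contains that entire block, which gives (iii). □

### 4.3 Step II: From Fading XOR to a Neuron

Fix $\nu$ and $R_0$ as in (1), and fix $m\ge2$ with $1/(2^m-1)\le\nu$. Set $t=\lceil K^{2/3}\rceil$ and $d=m(t+1)$. Choose the constant $K$ so large that
$$4m\,e^{-t^2/(2K)}\le\nu\qquad\text{and}\qquad K>3Cd.\tag{6}$$
Draw $y\in\{0,1\}$ with mean $c$. Given $y$, draw $\xi$ with density $1+(2y-1)\Delta$ relative to the uniform distribution. This is a density because $|\Delta|\le1$ and $\widehat\Delta(\emptyset)=0$.

**Lemma 4.3.** *There is a polynomial $p$ of degree at most $d$ such that $|\mathbf E[y\mid\xi]-f(p(\xi))|\le\eta$ for every $\xi$, and $\mathbf E[(f(p(\xi))-y)^2]\le\zeta$.*

*Proof.* By Bayes' rule,
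$$\mathbf E[y\mid\xi]=\frac{c(1+\Delta)}{1+(2c-1)\Delta}=c+\frac{2c(1-c)\Delta}{1+(2c-1)\Delta}.$$
At central points this gives $y=(1+Y)/2$ almost surely. At the other points $|\Delta|\le1/3$, and therefore $|\mathbf E[y\mid\xi]-c|\le|\Delta|\le\nu$.

Let $V$ be the set of integers $s\equiv K\pmod2$ with $|s|\le t$. It has at most $t+1$ elements. Let $\pi$ be a polynomial of degree at most $t$ with $\pi(s)=(-1)^{(K-s)/2}$ on $V$. Then $\prod_j\pi(S_j)=Y$ at central points. Let $Z(s)=\prod_{v\in V}(s-v)^2$, which vanishes on $V$ and is at least $1$ at all other integers.

Choose $u_0,u_1$ with $|f(u_0)|\le\nu$ and $|f(u_1)-1|\le\nu$. Set
$$p(\xi)=u_0+\frac{u_1-u_0}2\Big(1+\prod_{j=1}^m\pi(S_j)\Big)-\Lambda\sum_{j=1}^mZ(S_j),$$
where $\Lambda$ is large enough that $p\le-R_0$ at each of the finitely many non-central points. The degree of $p$ is at most $\max(mt,2t+2)\le d$.

At a central point $p=u_y$, so $|f(p)-y|\le\nu\le\eta$. At any other point,
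$$|f(p)-\mathbf E[y\mid\xi]|\le\nu+|\ell-c|+\nu\le\eta,$$
and in particular $|f(p)-y|\le1+\eta$.

The marginal density of $\xi$ is at most $2$. By Hoeffding's inequality and (6), $\xi$ is non-central with probability at most $\nu$. The loss is thus at most $\nu^2+(1+\eta)^2\nu\le\zeta$. □

### 4.4 Step III: Hiding the Coordinates

*Proof of Theorem 4.1.* Let $M=mK$, and consider $\mathbf x\in\{\pm1\}^{[M]\times[n]}$. For $\mathbf i\in[n]^M$, define $D_{\mathbf i}$ as follows. Draw $(\xi,y)$ as above, set $x_{j,i_j}=\xi_j$ for $j\in[M]$, and fill the other coordinates with independent uniform bits. Output $(V_d(\mathbf x),y)$, so that $N=(Mn+1)^d$. Lemma 4.3 gives (i) with $W=\max(1,\|p\|_1)$, which does not depend on $n$.

For (ii), let $D_0$ be the distribution of $(V_d(\mathbf x),y)$ when $\mathbf x$ is uniform and $y$ is an independent bit of mean $c$. For a query $\phi$, write $\phi_y(\mathbf x)=\phi(V_d(\mathbf x),y)$ and $I_{\mathbf i}=\{(j,i_j):j\in I\}$. Lemma 4.2(iii) gives
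$$\mathbf E_{D_{\mathbf i}}[\phi]-\mathbf E_{D_0}[\phi]=\sum_{I\subseteq[M],\ |I|\ge K}\widehat\Delta(I)\Big(c\,\widehat{\phi_1}(I_{\mathbf i})-(1-c)\,\widehat{\phi_0}(I_{\mathbf i})\Big).$$
For uniformly random $\mathbf i$, the set $I_{\mathbf i}$ is uniform over $n^{|I|}$ distinct sets. By Parseval's identity, $\mathbf E_{\mathbf i}[\widehat{\phi_y}(I_{\mathbf i})^2]\le n^{-K}$. The displayed difference therefore has $L_2$-norm at most $2^Mn^{-K/2}$ over $\mathbf i$. It exceeds $N^{-C}$ in absolute value with probability at most $4^Mn^{-K}N^{2C}$.

Let the oracle answer $\mathbf E_{D_0}[\phi]$ whenever that answer is valid. Fix the algorithm's coins and consider the run in which all answers are of this form. Add to its queries the function $(h-y)^2$, where $h$ is its output. By a union bound and (6), all these answers are valid for $D_{\mathbf i}$, except with probability
$$(N^C+1)\,4^Mn^{-K}N^{2C}=O(n^{3Cd-K})=o(1).$$
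When they are valid, the algorithm outputs this same $h$ on $D_{\mathbf i}$. Its loss is then within $N^{-C}$ of its loss on $D_0$, which is at least $c(1-c)$. Averaging over the coins gives an $\mathbf i$ for which (ii) holds. □

## 5 COMPUTATIONAL HARDNESS FROM LEARNING WITH ERRORS

### 5.1 Additional Background

We use LWE (Regev, 2009) with a binary secret.

**Assumption 5.1.** *There are a modulus $q$ with $n^2\le q\le\mathrm{poly}(n)$ and a distribution of errors $e\in\mathbb Z$ with $\mathbf E|e|\le q/n$ for which the following holds. No algorithm running in time $2^{O(\sqrt n\log n)}$ distinguishes, with advantage $1/3$, between these two sources of independent samples $(\mathbf a,b)\in\mathbb Z_q^n\times\mathbb Z_q$.*

- *(YES Case) A secret $\mathbf s\in\{0,1\}^n$ is drawn uniformly once. Each sample has uniform $\mathbf a$ and $b=\langle\mathbf s,\mathbf a\rangle+e\bmod q$, with $e$ independent of $\mathbf a$.*
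- *(NO Case) Each sample is uniform.*

Standard LWE reduces to the binary-secret version with a logarithmic loss in the dimension and a polynomial increase in the noise (Brakerski et al., 2013; Micciancio, 2018). For typical parameters, such as $q=n^3$ and Gaussian errors of width $n$, the best known algorithms take time $2^{n^{1-o(1)}}$.

### 5.2 Ruling Out Efficient Learners with Smaller Error

**Proof Overview.** The function $\Delta$ depends on whether the hidden bits are central, which a reduction cannot observe. We obtain the same fading effect by averaging.

- **Randomizing the Period.** An LWE sample lets us label an example by a periodic function of a hidden linear form. We perturb the period at random. The signal survives where the linear form is small and averages out where it is large. Mixtures of periods were used in this way for Massart halfspaces by Nasser and Tiegel (2022) and Diakonikolas et al. (2022b).
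- **Polynomial Approximation.** We follow the signal with a polynomial and then jump into the saturated region. For a non-monotone activation, a gradual descent could pass through forbidden values. We therefore make the linear form integer-valued and jump between two consecutive integers.

Fix $\ell$ and $c$ as in Section 2. Let $\zeta=(c(1-c)-\alpha)/3$, and fix $\nu,R_0$ as in (1). Asymptotic notation hides dependence on these constants and on $f$, and $n$ is sufficiently large.

#### 5.2.1 Step I: Randomizing the Period

Let $\psi:\mathbb R\to[0,1]$ be a $1$-periodic, $\lambda$-Lipschitz function, $\lambda\ge1$, with
$$\int_0^1\psi=c,\qquad\int_0^1\psi(1-\psi)\le\nu .$$
A steep trapezoidal wave has these properties. Put $\kappa=\nu/(2\lambda)$. Let $Q$ be the least odd integer that is at least $\sqrt n/\kappa$, and let $\Gamma=\lceil Q\sqrt n/(\kappa\nu)\rceil=O(n)$. Write $\mathcal Q=[-\frac12,\frac12)^n$. We generate one example as follows.

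1. Draw $\theta$ uniformly from $[1-\kappa/\sqrt n,1]$.
2. Take a sample $(\mathbf a,b)$ and a uniform $\mathbf v\in[0,1)^n$. Let $\tilde{\mathbf a}\in\mathcal Q$ be congruent to $(\mathbf a+\mathbf v)/q$ modulo $\mathbb Z^n$. Repeat this step until $\tilde{\mathbf x}=\tilde{\mathbf a}/\theta$ lies in $\mathcal Q$.
3. Round $Q\tilde{\mathbf x}$ to the nearest point $\mathbf x\in\mathbb Z^n$. Draw $y\in\{0,1\}$ with mean $\psi(b/q)$, and output $(\mathbf x,y)$.

Each attempt in the second step succeeds with probability $\theta^n\ge e^{-2\kappa\sqrt n}$. For real $z$, define
$$G(z)=\mathbf E_\theta[\psi(\theta z/Q)].$$

**Lemma 5.2.** *The function $G$ is $(\lambda/Q)$-Lipschitz, and $|G(z)-c|\le\nu$ for $|z|\ge\Gamma$. Moreover:*

- *(YES Case) Suppose $\mathbf s\ne0$, and let $z=\langle\mathbf s,\mathbf x\rangle$. Then $|\mathbf E[y\mid\mathbf x]-G(z)|\le\nu$ for all $\mathbf x$ in the support, $\mathbf E|y-G(z)|\le4\nu$, and $\Pr[|z|>\Gamma]\le\nu$.*
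- *(NO Case) The label $y$ is independent of $\mathbf x$ and has mean $c+o(1)$.*

*Proof.* The Lipschitz bound holds because $\theta\le1$. If $|z|\ge\Gamma$, then $\theta z/Q$ is uniform on an interval of length at least $1/\nu$. The integral of $\psi-c$ over any interval is at most $1$ in absolute value, so $|G(z)-c|\le\nu$. In the NO case, $b$ is uniform and independent of $\mathbf x$, and $|\mathbf E[\psi(b/q)]-c|\le\lambda/q$.

Consider the YES case. The point $\tilde{\mathbf x}$ is uniform on $\mathcal Q$, and $\tilde{\mathbf x},\theta,e$ are independent. Since $Q$ is odd, $\mathbf x$ has independent symmetric coordinates bounded by $Q/2$. The rounding error $\mathbf r=\tilde{\mathbf x}-\mathbf x/Q$ is uniform on $\mathcal Q/Q$ and independent of $\mathbf x$. Computing second moments gives
$$\mathbf E|z|\le Q\sqrt n,\qquad\mathbf E|\langle\mathbf s,\tilde{\mathbf x}\rangle|\le\sqrt n/2,\qquad\mathbf E|\langle\mathbf s,\mathbf r\rangle|\le\sqrt n/Q\le\kappa.\tag{7}$$
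By Markov's inequality, $\Pr[|z|>\Gamma]\le\nu$.

Let $e'=(e-\langle\mathbf s,\mathbf v\rangle)/q$. Then $|e'|\le(|e|+n)/q$, so $\mathbf E[|e'|\mid\tilde{\mathbf x},\theta]\le2/n$. Modulo $1$,
$$b/q\equiv\theta\langle\mathbf s,\tilde{\mathbf x}\rangle+e'=\theta z/Q+\theta\langle\mathbf s,\mathbf r\rangle+e'.$$
It follows that $|\mathbf E[y\mid\mathbf x]-G(z)|\le\lambda(\kappa+2/n)\le\nu$.

Finally, let $H=\psi(\langle\mathbf s,\tilde{\mathbf x}\rangle)$. As $\mathbf s\ne0$, the argument is uniform modulo $1$, so $\mathbf E[H(1-H)]\le\nu$. By (7), each of
$$\mathbf E|\psi(b/q)-H|,\qquad\mathbf E|H-\psi(z/Q)|,\qquad\mathbf E|\psi(z/Q)-G(z)|$$
is at most $\lambda\kappa=\nu/2$. Since $y$ is a bit with conditional mean $\psi(b/q)$,
$$\mathbf E|y-H|\le2\,\mathbf E[H(1-H)]+\mathbf E|\psi(b/q)-H|.$$
The triangle inequality now gives $\mathbf E|y-G(z)|\le2\nu+3\nu/2\le4\nu$. □

#### 5.2.2 Step II: Polynomial Approximation

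**Lemma 5.3.** *There is a univariate polynomial $p$ of degree at most $d=O(\sqrt n)$, with $\|p\|_1\le2^{O(d)}$, such that*

(i) *$|f(p(z))-G(z)|\le2\nu$ for $|z|\le\Gamma$, and*

(ii) *$p(z)\le-R_0$ for $|z|\ge\Gamma+1$.*

*Proof.* Choose finitely many points of $(0,1)$ that cut $[0,1]$ into intervals of length at most $\nu$. Map each to a preimage on the monotone branch of $f$. Extend this map linearly between the points and by constants on the two end intervals. The result is a Lipschitz function $F:[0,1]\to\mathbb R$, and monotonicity gives $|f(F(r))-r|\le\nu$ for all $r$. By continuity there is $\delta\in(0,1)$ such that $|f(u')-f(u)|\le\nu$ whenever $u\in F([0,1])$ and $|u'-u|\le2\delta$.

The function $F\circ G$ is $O(1/Q)$-Lipschitz. By Fact 2.1(i), it is within $\delta$ on $[-\Gamma,\Gamma]$ of a polynomial $p_1$ of degree at most $k_1=O(\Gamma/Q)=O(\sqrt n)$. On that interval $|p_1|\le U$, where $U=1+\max|F|$. Choose $k_2=O(\sqrt\Gamma)=O(\sqrt n)$ with $\delta k_2^2/\Gamma\ge U+R_0$. Set $d=2k_1+2k_2$ and
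$$p(z)=p_1(z)-\delta\,\mathrm{Ch}_{k_1}(z/\Gamma)^2\,\mathrm{Ch}_{k_2}(z/\Gamma)^2 .$$

For $|z|\le\Gamma$ we have $|p(z)-F(G(z))|\le2\delta$, which gives (i). In particular $|p|\le U+1$ on $[-1,1]$, so Fact 2.1(iii) bounds $\|p\|_1$.

For $|z|\ge\Gamma+1$, let $\beta=|\mathrm{Ch}_{k_1}(z/\Gamma)|\ge1$. By Fact 2.1(ii) and (iii), $\mathrm{Ch}_{k_2}(z/\Gamma)^2\ge k_2^2/\Gamma$ and $|p_1(z)|\le U\beta$. Hence $p(z)\le U\beta-(U+R_0)\beta^2\le-R_0$. □

#### 5.2.3 Step III: From Polynomial to Learning a Neuron

*Proof of Theorem 1.5.* Suppose that an efficient learner has excess error $\alpha$ for $R=0$. Give it the examples $(V_d(\mathbf x/Q),y)$, whose features lie in $[-1,1]^N$ with $N=(n+1)^d$.

Consider the YES case with $\mathbf s\ne0$. Let $\mathbf w$ be the coefficient vector of $p(\langle\mathbf s,\mathbf x\rangle)$ as a polynomial in $\mathbf x/Q$. Then
$$\|\mathbf w\|_1\le\|p\|_1(Qn)^d\le B$$
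for some $B=2^{O(\sqrt n\log n)}$ that does not depend on $\mathbf s$. Because $z=\langle\mathbf s,\mathbf x\rangle$ is an integer, one of the two cases of Lemma 5.3 always applies. With Lemma 5.2 and (1), this gives
$$|\mathbf E[y\mid\mathbf x]-f(p(z))|\le\begin{cases}3\nu&\text{if }|z|\le\Gamma,\\|c-\ell|+3\nu&\text{if }|z|\ge\Gamma+1.\end{cases}$$
Both bounds are at most $\eta$, so the distribution is $(\eta,0)$-consistent with $\mathbf w$. In particular $|f(p(z))-y|\le1+\eta$ always. Also $\mathbf E|f(p(z))-y|\le2\nu+4\nu+(1+\eta)\nu$. Therefore
$$\mathcal L(f_{\mathbf w})\le(1+\eta)(7+\eta)\nu\le\zeta,$$
and with probability at least $2/3$ the learner returns a hypothesis of loss at most $\alpha+\zeta$.

In the NO case every hypothesis has loss at least $c(1-c)-o(1)=\alpha+3\zeta-o(1)$.

We estimate the loss on fresh examples and answer YES if the estimate is below $\alpha+2\zeta$. We answer NO otherwise, or if the learner or its hypothesis exceeds its time bound. This test has advantage greater than $1/3$. Capping the number of attempts per example at $2^{\sqrt n\log n}$ and computing with $\mathrm{poly}(n)$ bits of precision changes the advantage by $o(1)$. The total time is $2^{O(\sqrt n\log n)}$, which contradicts Assumption 5.1. □

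## 6 Conclusions and Further Work

We determined the optimal excess error for learning a neuron whose labels have bounded bias on saturated examples. Adversarial labels on examples of bounded pre-activation do not change this error. When a limit of the activation lies strictly inside the label range, the error stays bounded away from zero as the bias vanishes.

Three questions remain. The exponent in Theorem 1.3 depends on $\epsilon$: for which activations can this be avoided? Theorem 1.5 uses a monotone branch, which the SQ lower bound does not need: can that condition be removed? Finally, at an end where the activation grows linearly, the squared loss already penalizes large pre-activations. What is the optimal error if the adversary is left unrestricted there?
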